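# Outlier-Robust Tensor PCA on Many Shuffled Frontal Slices Is Nearly a Linear Filter plus Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier-robust tensor PCA (OR-TPCA) was designed for samples stored as lateral slices. However, several of its best reported results stack $n$ images of size $w\times h$ as frontal slices, so that the Fourier transform runs across a collection with no natural order. We ask what the program then computes. For i.i.d. bounded images and $\lambda\le1$, we prove that once $n\gg h$, the output for a randomly chosen image is close in mean square to a linear filter applied to that image plus independent noise. The bound is uniform in $w$ and in the distribution, and for the default $\lambda$ the condition $n\gg h$ is sharp up to a factor $\log h$. For a fixed distribution and $n\to\infty$ we find the exact limit. The noise is Gaussian, and the covariance of the images determines both the filter and the noise. In contrast, if the images are sorted into a few long classes and the within-class variation satisfies an unambiguity condition, the program approximately replaces each image by its class mean.

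## 1. Introduction

This work concerns the OR-TPCA program of Zhou and Feng [1]:

$$\min_{\mathcal L,\mathcal E}\ \|\mathcal L\|_*+\lambda\|\mathcal E\|_{2,1},\quad\text{s.t. }\mathcal X=\mathcal L+\mathcal E\in\mathbb R^{w\times h\times n}.\tag{1}$$

Here $\|\cdot\|_*$ is the t-SVD nuclear norm [2, 3], and $\|\cdot\|_{2,1}$ adds the Frobenius norms of the $h$ lateral slices. The default parameter is $\lambda=1/\sqrt{\log h}$.

The theory in [1] treats lateral slices as samples. The experiments in [1, Sec. 5.2.2] instead place the images along the third mode, and they report large gains. On MNIST, clustering accuracy is 0.826, against 0.520 for the matrix version of (1). In this orientation a lateral slice collects one pixel column from every image, and the solution depends on how the images are listed. This raises a basic question: *what does OR-TPCA do to an individual image when the order carries no information?*

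Order dependence itself is known. Zheng *et al.* [4] showed that permuting slices can change tensor recovery substantially, and proposed a reordering method. Liu *et al.* [5] traced gains of t-SVD multi-view clustering to the inadvertent use of class-sorted data. Recently, Ji *et al.* [6] studied how shuffling redistributes spectral energy. To our knowledge, none of these works identifies the solution returned on shuffled data.

Our answer has a scalar ancestor in Bussgang's theorem [7] and its use for clipped multicarrier signals [8]. There, a fixed nonlinearity between two Fourier transforms acts as a gain plus noise. Related limit theorems concern Fourier coefficients [9] and entrywise message passing [10]. In (1), however, the nonlinearity acts on whole matrices, is not smooth, and has $h$ parameters selected by the data. Our first theorem also allows far fewer images than pixels.

We make three contributions.

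1. For i.i.d. bounded images, $\lambda\le 1$ and $n\gg h$, OR-TPCA is approximately a linear filter plus independent noise (Theorem 1). Up to a vanishing error, it cannot denoise better than the best affine map. This can fail at $n\approx2h/\log h$ (Proposition 1).
2. For a fixed distribution and $n\to\infty$, we determine the filter and the noise exactly from the covariance (Theorem 2).
3. For sorted images satisfying an unambiguity condition, we bound the distance from the output to the class means (Theorem 3). In a Gaussian example, sorting raises test accuracy from $1/2+o(1)$ to $1-o(1)$.

All proofs are in the Supplementary Material.

## 2. Notations and Preliminaries

### 2.1. Notations

Slice indices lie in $\mathbb Z_n$, and $\omega=e^{2\pi i/n}$. We write $\operatorname{avg}$ for an average over $\mathbb Z_n$ and $C$ for universal constants.

Table 1: Main notations.

| Symbol | Meaning |
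|---|---|
| $\lvert M\rvert$, $\lVert M\rVert$, $\lVert M\rVert_*$ | Frobenius, spectral and nuclear norms of a matrix |
| $\langle M,N\rangle$ | $\operatorname{Re}\operatorname{tr}(M^*N)$ |
| $X_t$ | The $t$-th frontal slice (image) of $\mathcal X$ |
| $\hat X_k$ | $n^{-1/2}\sum_t\omega^{-kt}X_t$ |
| $\operatorname{rms}(\mathcal X)$ | $(\operatorname{avg}_t\lvert X_t\rvert^2)^{1/2}$ |
| $r_j(\mathcal X)$ | $(\operatorname{avg}_t\lvert X_te_j\rvert^2)^{1/2}$ |

### 2.2. Preliminaries

**Definition 2.1. (Tensor norms)** [1, 3] In this notation,

$$\|\mathcal X\|_*=\sqrt n\operatorname{avg}_k\|\hat X_k\|_*,\qquad \|\mathcal X\|=\sqrt n\max_k\|\hat X_k\|,\qquad \|\mathcal X\|_{2,1}=\sqrt n\sum_jr_j(\mathcal X).$$

**Definition 2.2. (Column-weighted thresholding)** For $G\in\mathbb C^{w\times h}$, $d\in[0,\infty)^h$ and $D=\operatorname{diag}(d)$, let

$$\varphi(G,d)=\max_{\|Y\|\le1}\Big\{\langle G,Y\rangle-\tfrac12\sum_jd_j|Ye_j|^2\Big\},\qquad f_d(G)=G-YD,\tag{2}$$

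where $Y$ is any maximizer.

Strict concavity in the columns with $d_j>0$ makes $YD$ unique. A matrix $Y$ is a maximizer exactly when it is a subgradient of the nuclear norm at $G-YD$. If all $d_j$ are equal, $f_d$ is ordinary singular value thresholding.

## 3. OR-TPCA on Shuffled Images

### 3.1. Formulation

Each image $X_t$ has a target $y_t$, such as a class label or a clean image, which (1) does not see. Let $\mu$ be a distribution of pairs $(X,y)$. We use two conditions.

**Boundedness Condition on Images:** Under $\mu$, every column of $X$ has norm at most $\sigma$. We put $R=\sigma\sqrt h$. For pixels in $[0,1]$ one can take $R=\sqrt{wh}$, so errors divided by $R$ are per-pixel errors.

**Random-Order Condition:** The law of $(X_t,y_t)_{t\in\mathbb Z_n}$ has relative entropy at most $\kappa$ with respect to $\mu^{\otimes n}$.

For i.i.d. data, $\kappa=0$. If one draws prescribed numbers of independent images from $K$ classes and shuffles them, then $\kappa\le K\log(n+1)$ for the corresponding mixture $\mu$. Throughout, $\mathcal L$ is any measurable choice of optimal solution of (1).

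### 3.2. Linearization Guarantees

**Theorem 1.** *Assume both conditions and $0<\lambda\le1$. Let $s_1,\dots,s_m$ be distinct uniformly random positions, independent of the data, and put $\gamma=(mh+\kappa)/n$. On an enlarged probability space there are i.i.d. pairs $(X_i',y_i')\sim\mu$ and a tuple $(A,Z_1,\dots,Z_m)$ independent of these pairs such that, for each $i\le m$,*

$$\mathbb P\{(X_{s_i},y_{s_i})\ne(X_i',y_i')\}\le\gamma^{3/7},\qquad \big(\mathbb E|L_{s_i}-AX_i'-Z_i|^2\big)^{1/2}\le C\gamma^{1/14}R.$$

*Here $A$ is a linear map on $\mathbb R^{w\times h}$ with eigenvalues in $[0,1]$.*

Thus the program applies nearly the same linear operation to every image, however that image is corrupted. This limits both denoising and classification.

**Corollary 1.** *Assume the hypotheses of Theorem 1.*

*(a) Let the targets be images with $|y|\le R$, and let $e_{\rm aff}^2=\inf_{B,b}\mathbb E_\mu|BX+b-y|^2$, over all affine maps of images. Then, with $m=1$,*

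$$\big(\mathbb E\operatorname{avg}_t|L_t-y_t|^2\big)^{1/2}\ge e_{\rm aff}-C\gamma^{1/14}R.$$

*(b) Let a rule score the classes for $L_{s_m}$ using $(L_{s_i},y_{s_i})_{i<m}$. Suppose the scores are $\Lambda$-Lipschitz in the $m$ images for the norm $\max_i|\cdot|$. Suppose also that, for fixed training data, they rank the classes in the same way as some affine functions of the test image. Then the true class leads by more than $b>0$ with probability at most*

$$\alpha_{\rm aff}+Cm(1+\Lambda R/b)\gamma^{1/14},$$

*where $\alpha_{\rm aff}$ is the best accuracy of an affine classifier on the raw images.*

The nearest-class-mean rule satisfies (b) with $\Lambda=2$. The next result shows that the required number of images is nearly optimal.

**Proposition 1.** *Let $h\to\infty$ through powers of two, with $\lambda=1/\sqrt{\log h}$, $n=\lceil2h/\log h\rceil$ and $w=n^3$. There are i.i.d. data with $\sigma=1$ and $|y|\le R$, and optimal solutions of (1), for which*

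$$\mathbb E\operatorname{avg}_t|L_t-y_t|^2=o(R^2)\quad\text{although}\quad e_{\rm aff}\ge R/20.$$

### 3.3. The Exact Limit

Let $M$ and $\Sigma$ be the mean and covariance of $X$. In covariances and outer products we regard images as vectors. Let $G=(G_1+iG_2)/\sqrt2$, where $G_1,G_2$ are independent $\mathcal N(0,\Sigma)$ images, and define

$$V(d)=\frac{\lambda^2}{2}\sum_jd_j+\mathbb E\varphi(G,d).$$

**Theorem 2.** *Fix $0<\lambda\le1$ and a distribution $\mu$ satisfying the boundedness condition. Then $V$ has a unique minimizer $d^\star$ on $[0,\infty)^h$. Define the real matrices*

$$A_\star=\mathbb E[f_{d^\star}(G)G^*]\,\Sigma^\dagger,\qquad \Gamma=\mathbb E[f_{d^\star}(G)f_{d^\star}(G)^*]-A_\star\Sigma A_\star^{\top}.$$

*For i.i.d. data and a uniformly random position $s$, as $n\to\infty$,*

$$(X_s,y_s,L_s)\ \Longrightarrow\ \big(X,\ y,\ M+A_\star(X-M)+Z\big)$$

*in distribution, where $(X,y)\sim\mu$ and $Z\sim\mathcal N(0,\Gamma)$ are independent. Moreover, $\Gamma\ne0$ unless $d^\star=0$.*

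In this limit, the program treats a contaminated distribution exactly as it treats any clean one with the same first two moments. If $d^\star=0$, it returns its input. Otherwise its mean squared error, for every square-integrable target, exceeds that of its own affine filter by $\operatorname{tr}\Gamma>0$.

## 4. OR-TPCA on Sorted Images

Now split the positions into $K$ intervals and write $\mathcal X=\mathcal M+\mathcal W$, where $M_t=M^{(c)}$ on the $c$-th interval. As in [1], let $\mathcal B(\mathcal W)$ be $\mathcal W$ with its lateral slices scaled to unit Frobenius norm.

**Theorem 3.** *Suppose that $0<r_j(\mathcal W)\le\sigma$ and $r_j(\mathcal X)\le\sigma$ for all $j$, and that $\lambda\|\mathcal B(\mathcal W)\|\le\theta<1$. Then every optimal solution of (1) satisfies*

$$\operatorname{rms}(\mathcal L-\mathcal M)^2\le\frac{4\sigma(2+\log n)}{\lambda(1-\theta)\sqrt n}\sum_{c=1}^K\|M^{(c)}\|_*.$$

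For the default $\lambda$, the unambiguity condition of [1] is the case $\theta=1/4$. The theorem does not require the classes to be distinguishable from single images, which has the following consequence.

**Corollary 2.** *Let $w=h\to\infty$, $\lambda=1/\sqrt{\log h}$ and $n=\lceil h\log^6h\rceil$. Draw independent uniform labels $y_t=\pm1$ and set*

$$X_t=y_t\Delta\,e_1e_1^\top+W_t,\qquad \Delta=\frac1{\sqrt h\,\log h},$$

*with independent $\mathcal N(0,1/h)$ noise entries. Choose a random test image and one other random training image from each class.*

*In the original order, every method has accuracy at most $1/2+o(1)$. If the images are sorted by label before (1) is solved, ridge regression on the outputs, with any fixed positive ridge parameter, has accuracy $1-o(1)$.*

## 5. Implications for Experiments

In [1, Sec. 5.2.2] the images are denoised before the train/test split, and their order is not reported. Corollary 2 shows that a random split made afterwards does not prevent label leakage. Shuffling before solving (1) does prevent it.

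We have not rerun those experiments and do not claim that leakage explains their numbers. The bound in Theorem 1 is too loose to be numerically informative at their sizes. Our results concern the lateral-slice penalty in (1) with images as frontal slices. They do not address the entrywise penalty of [3] or the use of lateral slices as samples.

## 6. Conclusions

On many bounded i.i.d. images stacked as frontal slices, OR-TPCA is approximately linear in each image. In the limit it applies a filter determined by the covariance and adds Gaussian noise. On sorted images, under an unambiguity condition, it can instead transfer class membership from the order into the pixels. The optimal exponent in Theorem 1 remains open.

## References

[1] P. Zhou and J. Feng, "Outlier-robust tensor PCA," in *IEEE CVPR*, 2017.

[2] M. Kilmer and C. Martin, "Factorization strategies for third-order tensors," *Linear Algebra and its Applications*, 2011.

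[3] C. Lu, J. Feng, Y. Chen, W. Liu, Z. Lin, and S. Yan, "Tensor robust principal component analysis: Exact recovery of corrupted low-rank tensors via convex optimization," in *IEEE CVPR*, 2016.

[4] J. Zheng, X. Zhang, W. Wang, and X. Jiang, "Handling slice permutations variability in tensor recovery," in *AAAI*, 2022.

[5] J. Liu, X. Liu, C. Li, *et al.*, "Large-scale multi-view tensor clustering with implicit linear kernels," in *IEEE CVPR*, 2025.

[6] J. Ji, X. Li, and S. Feng, "Breaking the periodicity assumption: Robust tensorial multi-view clustering via graph-spectral low-rank learning," *arXiv:2607.25295*, 2026.

[7] J. Bussgang, "Crosscorrelation functions of amplitude-distorted Gaussian signals," *MIT RLE Tech. Rep. 216*, 1952.

[8] D. Dardari, V. Tralli, and A. Vaccari, "A theoretical characterization of nonlinear distortion effects in OFDM systems," *IEEE Trans. Communications*, 2000.

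[9] D. Freedman and D. Lane, "The empirical distribution of Fourier coefficients," *Annals of Statistics*, 1980.

[10] R. Dudeja, Y. Lu, and S. Sen, "Universality of approximate message passing with semirandom matrices," *Annals of Probability*, 2023.

[11] N. El Karoui, D. Bean, P. Bickel, C. Lim, and B. Yu, "On robust regression with high-dimensional predictors," *PNAS*, 2013.

[12] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *AISTATS*, 2016.

[13] K. Marton, "A simple proof of the blowing-up lemma," *IEEE TIT*, 1986.

[14] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[15] S. Chatterjee, "A generalization of the Lindeberg principle," *Annals of Probability*, 2006.

# Supplementary Material

## A. Structure of the Solution

**Lemma 1.** *Let $(\mathcal L,\mathcal E)$ solve (1), and put $d_j=r_j(\mathcal E)/\lambda$. Then $d_j\le r_j(\mathcal X)/\lambda$. There are maximizers $Y_k$ of (2) at $(\hat X_k,d)$ with*

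$$\hat E_k=Y_kD,\qquad\hat L_k=f_d(\hat X_k),\qquad\operatorname{avg}_k|Y_ke_j|^2\le\lambda^2.$$

*Moreover, $d$ minimizes $V_n(d)=\frac{\lambda^2}2\sum_jd_j+\operatorname{avg}_k\varphi(\hat X_k,d)$.*

*Proof.* Zeroing the $j$-th lateral slice of $\mathcal L$ does not increase $\|\mathcal L\|_*$. Hence $r_j(\mathcal E)\le r_j(\mathcal X)$.

The objective is convex and invariant under conjugation, so the solution is also optimal among complex tensors. By Parseval's identity, it minimizes

$$\operatorname{avg}_k\|\hat L_k\|_*+\lambda\sum_j\big(\operatorname{avg}_k|\hat E_ke_j|^2\big)^{1/2}.$$

Optimality is equivalent to the existence of a common subgradient of the two terms. That is, there are subgradients $Y_k$ of the nuclear norm at $\hat L_k$ with $\hat E_k=Y_kD$ and $\operatorname{avg}_k|Y_ke_j|^2\le\lambda^2$, with equality when $d_j>0$. These $Y_k$ maximize (2). For any $\tilde d\ge0$,

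$$V_n(\tilde d)\ge\operatorname{avg}_k\langle\hat X_k,Y_k\rangle+\tfrac12\sum_j\tilde d_j\big(\lambda^2-\operatorname{avg}_k|Y_ke_j|^2\big)\ge\operatorname{avg}_k\langle\hat X_k,Y_k\rangle,$$

with equality at $\tilde d=d$. ∎

We next smooth $f_d$ with bounds that do not depend on the dimensions. All derivatives are taken over the reals.

**Lemma 2.** *For $0<\varepsilon\le1$ and $d'\in[\varepsilon,1]^h$, there is a smooth map $f$ on $\mathbb C^{w\times h}$ that commutes with conjugation and with multiplication by unit scalars, and has the following properties.*

*(a) If $\|d-d'\|_\infty\le2\varepsilon$ and $Y$ maximizes (2) at $(G,d)$, then $|f(G)-f_d(G)|\le5\sqrt\varepsilon\,|Y|$.*

*(b) $|f'(G)[H]|\le\varepsilon^{-1/2}|H|$ and $|f''(G)[H,H]|\le2\varepsilon^{-3}|H|^2$.*

*(c) The map $f(G)-G$ is bounded, as is each derivative of $f$.*

*(d) With $D'=\operatorname{diag}(d')$, the operator $f'(G)$ is self-adjoint with spectrum in $[0,1]$ for the inner product $\langle H_1,H_2D'^{-1}\rangle$.*

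*Proof.* The function $\operatorname{tr}(L^*L+\varepsilon^2I)^{1/2}$ is convex, being the nuclear norm of $L$ stacked on $\varepsilon I$. Its gradient is $g(L)=L(L^*L+\varepsilon^2I)^{-1/2}$. Let $f(G)$ minimize this function plus $\frac12|(G-L)D'^{-1/2}|^2$ over $L$. Then

$$f(G)+g(f(G))D'=G.\tag{3}$$

The symmetries follow from uniqueness, and $f(G)-G$ is bounded because $\|g(L)\|\le1$.

Let $\mathsf D$ be right multiplication by $D'$, and let $\mathsf B=g'(f(G))\succeq0$. By the implicit function theorem, $f$ is smooth and

$$f'=(I+\mathsf D\mathsf B)^{-1}=\mathsf D^{1/2}(I+\mathsf D^{1/2}\mathsf B\mathsf D^{1/2})^{-1}\mathsf D^{-1/2}.\tag{4}$$

This gives (d), $\|f'\|\le\varepsilon^{-1/2}$ and $\|f'\mathsf D\|\le1$.

The Hermitian dilation of $L$ is $\left(\begin{smallmatrix}0&L\\L^*&0\end{smallmatrix}\right)$. The dilation of $g(L)$ is obtained by applying to it the function

$$\frac{x}{\sqrt{x^2+\varepsilon^2}}=\frac1\pi\int_0^\infty\Big(\frac1{x-ia}+\frac1{x+ia}\Big)du,\qquad a=\sqrt{\varepsilon^2+u^2}.$$

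Each resolvent has norm at most $1/a$, and $\int_0^\infty a^{-3}du=\varepsilon^{-2}$. Differentiating twice gives $|g''[H,H]|\le(4/\pi)\varepsilon^{-2}|H|^2$. The same formula bounds every derivative of $g$. Now $f''[H,H]=-f'\mathsf D\,g''[f'H,f'H]$ proves (b), and repeated differentiation of (4) proves (c).

For (a), put $L=f_d(G)$, $L'=f(G)$ and $Y'=g(L')$. Since $Y$ is a subgradient at $L$ and $\|Y'\|\le1$, we have $\langle L,Y-Y'\rangle\ge0$.

Let $s_i$ and $b_i$ be the ordered singular values of $L'$ and $Y$, and let $a_i=s_i/\sqrt{s_i^2+\varepsilon^2}$. Von Neumann's trace inequality gives

$$\langle L',Y-Y'\rangle\le\sum_is_i(b_i-a_i)\le\varepsilon|Y|^2.$$

For the last step, only terms with $a_i<b_i$ matter. For these, $s_i\le\varepsilon b_i/\sqrt{1-a_i^2}$ and $b_i-a_i\le b_i(1-a_i)\le b_i\sqrt{1-a_i^2}$.

Thus $\langle L-L',Y-Y'\rangle\ge-\varepsilon|Y|^2$. By (3),

$$L-L'=-(Y-Y')D'+Y(D'-D).$$

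So $v=|(Y-Y')D'^{1/2}|$ satisfies $v^2\le\varepsilon|Y|^2+2\sqrt\varepsilon\,|Y|v$. Hence $v\le3\sqrt\varepsilon\,|Y|$, and $|L-L'|\le v+2\varepsilon|Y|\le5\sqrt\varepsilon\,|Y|$. ∎

Write $F(\mathcal X)$ for the real tensor with Fourier slices $f(\hat X_k)$. By Parseval's identity, $F$ is $\varepsilon^{-1/2}$-Lipschitz for $\operatorname{rms}$.

Split $f'(G)[H]=P(G)H+Q(G)\bar H$, where $P(G)$ and $Q(G)$ are complex-linear. Both have norm at most $\varepsilon^{-1/2}$. Then

$$J_{t,s}:=\frac{\partial F(\mathcal X)_t}{\partial X_s}=p_{t-s}+q_{t+s},\tag{5}$$

where $p_u=\operatorname{avg}_k\omega^{ku}P(\hat X_k)$ and $q_u=\operatorname{avg}_k\omega^{ku}Q(\hat X_k)$. Conjugation symmetry makes $p_u$ and $q_u$ real. For each image $H$, Parseval's identity gives

$$\sum_u|p_uH|^2\le|H|^2/\varepsilon,\qquad\sum_u|q_uH|^2\le|H|^2/\varepsilon.\tag{6}$$

Since $P(G)H=\frac12(f'(G)[H]-if'(G)[iH])$, property (d) passes to $P(G)$ and then to $p_0$.

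## B. Proofs of Theorem 1 and Corollary 1

We first treat a fixed map $f$ by a leave-out argument, in the spirit of [11]. We then pay for the data-dependent weights through their entropy, as in adaptive data analysis [12].

**Lemma 3.** *Let $n\ge2$. Let the slices of $\mathcal X^\circ$ and the images $X_1',\dots,X_m'$ be i.i.d., with mean $M$ and norm at most $R$, and independent of $s_1,\dots,s_m$. Form $\mathcal X^\sharp$ from $\mathcal X^\circ$ by putting $X_i'$ at position $s_i$. Evaluate (5) at $\mathcal X^\circ$, and set $A=p_0$ and*

$$Z_i=F(\mathcal X^\circ)_{s_i}-\sum_lJ_{s_i,s_l}X^\circ_{s_l}+\sum_l(J_{s_i,s_l}-\delta_{il}A)M.$$

*Then*

$$\big(\mathbb E|F(\mathcal X^\sharp)_{s_i}-AX_i'-Z_i|^2\big)^{1/2}\le\big(3\varepsilon^{-1/2}+7\varepsilon^{-3}R\big)R\sqrt{m/n}.$$

*Proof.* Taylor expansion at $\mathcal X^\circ$ writes the error as

$$\sum_l(J_{s_i,s_l}-\delta_{il}A)(X_l'-M)+T_{s_i},$$

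where $\mathcal T$ is the second-order remainder.

Given $\mathcal X^\circ$ and the positions, the terms of the sum are independent and centered. For $l\ne i$, each of $s_i-s_l$ and $s_i+s_l$ takes any given value with probability at most $1/(n-1)$. For $l=i$ the operator is $q_{2s_i}$, and $2s_i$ takes any given value with probability at most $2/n$. By (6), each term has second moment at most $4R^2/(\varepsilon(n-1))$. The sum therefore has second moment at most $8mR^2/(\varepsilon n)$.

Let $\mathcal U=\mathcal X^\sharp-\mathcal X^\circ$. Given the positions, its $m$ possibly nonzero slices are independent, symmetric and of norm at most $2R$. Expanding the fourth moment gives $\mathbb E|\hat U_k|^4\le3(4mR^2/n)^2$. By Lemma 2(b), $|\hat T_k|\le\varepsilon^{-3}|\hat U_k|^2$. Thus

$$\sum_i\mathbb E|T_{s_i}|^2\le\sum_k\mathbb E|\hat T_k|^2\le48\varepsilon^{-6}m^2R^4/n.$$

The $m$ terms on the left are equal by symmetry, which proves the bound. ∎

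We use Marton's transportation inequality [13], [14, Ch. 8]. It states that any law with relative entropy $\kappa'$ with respect to a product measure on $n$ coordinates can be coupled with that measure so that the expected fraction of unequal coordinates is at most $\sqrt{\kappa'/(2n)}$.

**Proof of Theorem 1.** Lemma 1 gives $\operatorname{rms}(\mathcal L)\le2R$. So if $\gamma\ge1$ we may take $A=0$ and $Z_i=0$.

Assume $\gamma<1$, and rescale the data so that $\sigma=\lambda$. Then $d\in[0,1]^h$ and $R=\lambda\sqrt h\le\sqrt h$. Put

$$\ell=\lceil\gamma^{-1/7}\rceil,\qquad\varepsilon=1/\ell,\qquad d_j'=\varepsilon\max(1,\lceil d_j/\varepsilon\rceil).$$

Build $F$ from $(\varepsilon,d')$. Since $\operatorname{avg}_k|Y_k|^2\le R^2$, Lemmas 1 and 2 give

$$\operatorname{rms}(\mathcal L-F(\mathcal X))\le5\sqrt\varepsilon\,R.\tag{7}$$

The vector $d'$ is a function of the data with at most $\ell^h$ values. On average over $d'$, conditioning on it increases the relative entropy with respect to $\mu^{\otimes n}$ by the entropy of $d'$, which is at most $h\log\ell$.

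Apply Marton's inequality to each conditional law. This produces data $(X_t^\sharp,y_t^\sharp)_t\sim\mu^{\otimes n}$ that are *independent of $d'$*. By Jensen's inequality, the expected fraction $\eta$ of changed pairs satisfies

$$\eta\le\sqrt{\frac{\kappa+h\log\ell}{2n}}\le\sqrt{\gamma\ell/2}\le\gamma^{3/7}.$$

The Lipschitz bound for $F$ now gives

$$\mathbb E\operatorname{rms}\big(F(\mathcal X)-F(\mathcal X^\sharp)\big)^2\le4R^2\eta/\varepsilon.\tag{8}$$

Take the positions independent of this coupling, and set $(X_i',y_i')=(X^\sharp_{s_i},y^\sharp_{s_i})$. Each of these pairs differs from the original pair with probability $\eta$.

Form $\mathcal X^\circ$ by redrawing these $m$ slices of $\mathcal X^\sharp$. Then $d'$, $\mathcal X^\circ$, the positions and the primed pairs are mutually independent. Apply Lemma 3 conditionally on $d'$. Its tuple $(A,Z_1,\dots,Z_m)$ is independent of the primed pairs. Together with (7) and (8), it bounds the total error, divided by $R$, by

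$$5\sqrt\varepsilon+2\sqrt{\eta/\varepsilon}+3\sqrt{\gamma/\varepsilon}+7\varepsilon^{-3}\sqrt\gamma\le C\gamma^{1/14}.\qquad∎$$

**Proof of Corollary 1.** We may assume $\gamma<1$.

For (a), conditioning on $(A,Z_1)$ gives $\mathbb E|AX_1'+Z_1-y_1'|^2\ge e_{\rm aff}^2$. Also $\mathbb E|y_1'-y_{s_1}|^2\le4R^2\gamma^{3/7}$. Theorem 1 and the triangle inequality finish the proof.

For (b), Markov's inequality and a union bound give an exceptional event of probability at most $Cm(1+\Lambda R/b)\gamma^{1/14}$. Outside it, all $m$ labels agree with the primed labels, and all outputs lie within $b/(2\Lambda)$ of $AX_i'+Z_i$. A lead greater than $b$ therefore stays positive on these surrogate data. Conditionally on $A$, the $Z_i$ and the primed training pairs, the surrogate prediction is an affine classifier of $X_m'$. Its accuracy is at most $\alpha_{\rm aff}$. ∎

## C. Proof of Proposition 1

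Let $v_1,\dots,v_h$ be an orthonormal Hadamard basis. Choose $a\in\{0,\frac12,1\}$, $i\le w$ and $j\le h$ independently and uniformly, and set

$$X=a\sqrt h\,e_iv_j^\top,\qquad y=(a-2^{-1/2})_+\sqrt h\,e_iv_j^\top.$$

An affine map has zero second difference over the three values of $a$. By Cauchy–Schwarz, its three squared errors sum to at least $(1-2^{-1/2})^2h/6$. Hence $e_{\rm aff}^2\ge(1-2^{-1/2})^2h/18\ge R^2/400$.

With probability tending to one, the row indices $i_t$ are distinct. Since $n/h\to0$, the fraction of images that share their index $j_t$ with another image tends to zero in probability. Put $\rho_j^2=\sum_{t:j_t=j}a_t^2$. Uniformly for $\tau\in[\frac12,1]$,

$$\frac1n\sum_j\min(1,\rho_j/\tau)^2\longrightarrow\frac13\Big(1+\frac1{4\tau^2}\Big)$$

in probability. Since $\lambda^2h/n\to\frac12$, with probability tending to one there is $\tau=2^{-1/2}+o(1)$ for which $\sum_j\min(1,\rho_j/\tau)^2=\lambda^2h$.

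On this event $\hat X_k=\sqrt{h/n}\sum_{j:\rho_j>0}\rho_ju_{jk}v_j^\top$, where the vectors $u_{jk}$ are orthonormal for each $k$. Define

$$Y_k=\sum_{j:\rho_j>0}\min(1,\rho_j/\tau)\,u_{jk}v_j^\top,\qquad\hat E_k=\tau\sqrt{h/n}\,Y_k.$$

Every column of $Y_k$ has norm $\lambda$, so the optimality conditions in the proof of Lemma 1 hold. The resulting solution is $L_t=(1-\tau/\rho_{j_t})_+X_t$, read as zero if $\rho_{j_t}=0$.

For images with an unshared index, $|L_t-y_t|\le|\tau-2^{-1/2}|R$. For the others, $|L_t-y_t|\le R$. Off the event, use any optimal solution and the bound $\operatorname{rms}(\mathcal L)\le2R$. ∎

## D. Proof of Theorem 2

Rescale so that $\sigma=\lambda$. Constants $C_*$ may depend on all fixed quantities, but not on $n$.

**Step 1: uniqueness of the weights.** Since $\varphi\ge0$, the continuous convex function $V$ attains its minimum. Suppose that $d\ne\tilde d$ both minimize it. Then, almost surely, $\varphi(G,\cdot)$ is affine between them. So a maximizer $Y$ of (2) at their midpoint is also a maximizer at both ends.

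Put $L=G-YD$, $\tilde L=G-Y\tilde D$ and $T=\tilde D-D$. Let $\Pi$ be the coordinate projection onto the support of $T$. The subgradient property says that $Y^*L$ is Hermitian and $YY^*L=L=LY^*Y$, and likewise for $\tilde L$.

Since $YT=L-\tilde L$, the matrix $Y^*Y$ commutes with $T$, and $(Y^*Y)^2T=Y^*YT$. Thus $Y^*Y\Pi$ is an orthogonal projection, and $\|Y\Pi\|\in\{0,1\}$.

Nonnegativity of $\varphi$ gives $\frac14\sum_j(d_j+\tilde d_j)|Ye_j|^2\le\|G\|_*$. For small $G$ this forces $Y\Pi=0$, and hence $G\Pi=LY^*Y\Pi+Y\Pi D=0$. Small values have positive probability, so the Gaussian matrix $G\Pi$ vanishes almost surely.

Then $\varphi(G,d)$ does not depend on the coordinates of $d$ in the support of $T$. Minimality forces $d_j=\tilde d_j=0$ there, a contradiction.

**Step 2: averages over frequencies.** Call a random tensor *matched* if its slices are independent and each has either the law of $X$ or the law $\mathcal N(M,\Sigma)$. We compare matched tensors by Lindeberg's method (see [15]). We replace one slice at a time and expand to third order around the tensor with that slice set to zero. The expected terms of order at most two agree.

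Let $\chi$ be a bounded function with bounded derivatives up to order three, and put

$$b_u=\operatorname{avg}_k\omega^{ku}\big(\chi(\hat X_k)-\mathbb E\chi(G)\big).$$

We claim that every matched tensor satisfies

$$\mathbb E\sum_u|b_u|^4\le C_*n^{-1/2}.\tag{9}$$

For $0\le p\le3$, the $p$-th derivative of the vector $(b_u)$ with respect to one slice, in direction $z$, has $\ell_2$ norm at most $C_*n^{-p/2}|z|^p$, by Parseval's identity. Hölder's inequality and $\|\cdot\|_4\le\|\cdot\|_2$ then bound the third derivative of $\sum_u|b_u|^4$ by $C_*n^{-3/2}|z|^3$. So replacing all slices by Gaussians costs at most $C_*n^{-1/2}$.

For Gaussian slices, the $\hat X_k$ with $0<k<n/2$ are independent copies of $G$, and $\hat X_{-k}=\overline{\hat X_k}$. Group $k$ with $-k$. Up to $O(1/n)$, each $b_u$ is then $1/n$ times a sum of independent, bounded, centered terms. Hence $\mathbb E|b_u|^4\le C_*n^{-2}$, which proves (9).

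**Step 3: convergence of the weights.** Taking $u=0$ in (9) gives $\operatorname{avg}_k\chi(\hat X_k)\to\mathbb E\chi(G)$ in probability. For the actual data, $\operatorname{avg}_k|\hat X_k|^2\le R^2$. Truncation and uniform approximation therefore extend this convergence to continuous $\chi$ of linear growth.

Thus $V_n\to V$ pointwise in probability. These functions are $\frac12$-Lipschitz for the $\ell_1$ norm, so the convergence is uniform on compact sets. By Lemma 1 and Step 1, the weights of the solution converge to $d^\star$ in probability. In particular, $d^\star\in[0,1]^h$.

**Step 4: the noise is Gaussian.** Fix $\varepsilon$, and build $f$ and $F$ from $d_j'=\max(d_j^\star,\varepsilon)$. Put

$$A_\varepsilon=\mathbb EP(G),\qquad N_t(\mathcal X)=F(\mathcal X)_t-A_\varepsilon X_t.$$

The operator $A_\varepsilon$ is real by conjugation symmetry. Since $Q(iG)=-Q(G)$, we have $\mathbb EQ(G)=0$. Apply (9) to the entries of $P$ and $Q$. For every matched tensor,

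$$\beta(\mathcal X):=\max_u\|p_u-\delta_{u0}A_\varepsilon\|+\max_u\|q_u\|\quad\text{satisfies}\quad\mathbb E\beta\le C_*n^{-1/8}.\tag{10}$$

Changing one slice by $z$ changes $\beta$ by at most $C_*|z|/\sqrt n$.

Differentiate with respect to one slice in direction $z$. By (5) and Parseval's identity,

$$\max_t|N_t'|\le\beta|z|,\qquad\sum_t|N_t^{(p)}|^2\le C_*n^{1-p}|z|^{2p}\quad(p=1,2,3).$$

Let $\psi$ be smooth and compactly supported, and let $\Psi=\operatorname{avg}_t\psi(N_t)$. The chain rule and Cauchy–Schwarz give

$$|\Psi'''|\le C_*\operatorname{avg}_t\big(|N_t'|^3+|N_t'||N_t''|+|N_t'''|\big)\le\frac{C_*}n\big(\beta+n^{-1/2}\big)|z|^3.$$

In a Lindeberg replacement, the value of $\beta$ at the expansion point is independent of the inserted slice. By (10) and the Lipschitz bound following it, each replacement costs at most $C_*n^{-9/8}$. So $\mathbb E\Psi$ changes by $o(1)$ when all slices are made Gaussian.

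Let $f_0(G)=f(G)-A_\varepsilon G$. For Gaussian slices and each $t$, the variables $\omega^{kt}f_0(\hat X_k)$ with $0<k<n/2$ are independent copies of $f_0(G)$. Their law is invariant under multiplication by unit scalars. By the central limit theorem, their contribution to $N_t$, together with their conjugates, tends to $\mathcal N(0,\Gamma_\varepsilon)$, where $\Gamma_\varepsilon=\mathbb E[f_0(G)f_0(G)^*]$.

Frequency zero contributes $(I-A_\varepsilon)M+o(1)$ in probability, because $f(G)-G$ is bounded. Frequency $n/2$, if present, is negligible. Consequently, for the actual data,

$$N_s(\mathcal X)\Longrightarrow\mathcal N\big((I-A_\varepsilon)M,\ \Gamma_\varepsilon\big).$$

**Step 5: independence and removal of the smoothing.** Apply Lemma 3 with $m=1$ and $\mathcal X^\sharp=\mathcal X$, where $\mathcal X^\circ$ is obtained by redrawing slice $s$. By (10), both $p_0$ and $J_{s,s}$ tend to $A_\varepsilon$ in probability. Thus

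$$F(\mathcal X)_s-A_\varepsilon X_s-N_s(\mathcal X^\circ)\longrightarrow0$$

in probability, and $N_s(\mathcal X^\circ)$ is independent of $(X_s,y_s)$. This proves the stated limit for $F(\mathcal X)$, with parameters $(A_\varepsilon,\Gamma_\varepsilon)$.

By Step 3 and Lemma 2(a), $\operatorname{rms}(\mathcal L-F(\mathcal X))\le5\sqrt\varepsilon\,R$ with probability tending to one. Also $\sup_G|f(G)-f_{d^\star}(G)|\le5\sqrt{\varepsilon h}$.

Gaussian integration by parts gives $A_\varepsilon\Sigma=\mathbb E[f(G)G^*]$. So, as $\varepsilon\to0$, we have $A_\varepsilon\to A_\star$ on the range of $\Sigma$, which contains $X-M$ almost surely, and $\Gamma_\varepsilon\to\Gamma$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves the limit for $\mathcal L$.

Finally, suppose $\Gamma=0$. Then $f_{d^\star}(G)=A_\star G$ almost surely. The matrix $G-f_{d^\star}(G)$ is therefore a bounded centered Gaussian, so it vanishes. Hence $\varphi(G,d^\star)=\|G\|_*=\varphi(G,0)$, and minimality gives $d^\star=0$. ∎

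## E. Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3.** Write $\nu(\mathcal A)=\operatorname{avg}_k\|\hat A_k\|_*$. The hypothesis says that $\|\hat W_k\operatorname{diag}(1/r_j(\mathcal W))\|\le\theta/\lambda$ for all $k$. Since $\mathcal E=\mathcal W+\mathcal M-\mathcal L$, convexity gives

$$\lambda\sum_jr_j(\mathcal E)\ge\lambda\sum_jr_j(\mathcal W)-\theta\,\nu(\mathcal L-\mathcal M).$$

Comparing the optimum with the feasible pair $(\mathcal M,\mathcal W)$ yields $\nu(\mathcal L)\le\nu(\mathcal M)+\theta\nu(\mathcal L-\mathcal M)$. Hence $\nu(\mathcal L-\mathcal M)\le2\nu(\mathcal M)/(1-\theta)$.

Both $\|\hat W_k\|$ and $\|\hat E_k\|$ are at most $\sigma/\lambda$, the latter by Lemma 1. As $\mathcal L-\mathcal M=\mathcal W-\mathcal E$,

$$\operatorname{rms}(\mathcal L-\mathcal M)^2\le\frac{2\sigma}\lambda\,\nu(\mathcal L-\mathcal M)\le\frac{4\sigma\,\nu(\mathcal M)}{\lambda(1-\theta)}.$$

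For an interval $I$ and $0<|k|\le n/2$, we have $|\sum_{t\in I}\omega^{-kt}|\le n/(2|k|)$. Summing over frequencies gives $\nu(\mathcal M)\le(2+\log n)\,n^{-1/2}\sum_c\|M^{(c)}\|_*$. ∎

**Proof of Corollary 2.** In the original order, the test pair is independent of all other pairs. Accuracy is therefore at most the Bayes accuracy, which is $\mathbb P\{\mathcal N(0,1)\le1/\log h\}=1/2+o(1)$.

Sorting by label leaves the noise i.i.d. By Chebyshev's inequality and a union bound, with probability tending to one, $r_j(\mathcal W)\in[\frac12,2]$ and $r_j(\mathcal X)\le2$ for all $j$.

The real and imaginary parts of each $\hat W_k$ have i.i.d. Gaussian entries of variance at most $1/h$. Each part has spectral norm above 3 with probability at most $e^{-h/2}$. So, with probability tending to one, Theorem 3 applies with $\sigma=2$ and $\theta=12\lambda$. It gives

$$\operatorname{rms}(\mathcal L-\mathcal M)^2\le C\Delta^2/\sqrt{\log h}.$$

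The test output and the two training outputs thus lie within $o(\Delta)$ of their class means, in probability. The inner products of the test output with the positive and negative training outputs are $y\Delta^2(1,-1)+o(\Delta^2)$, where $y$ is the test label. The training Gram matrix tends to zero, so the dual ridge coefficients are a positive multiple of $(1,-1)+o(1)$. The prediction has sign $y$ with probability tending to one. ∎
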